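\documentclass[12pt]{amsart}

\usepackage[textheight=23.5cm, left=2cm, right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand\norm[1]{\lVert#1\rVert}
\renewcommand{\Pr}{\mathrm{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\tout}{\mathrm{out}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[The strong law without moments of the norm]{The strong law of large numbers \\ for generalized quantum channels \\ without moments of the norm}
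\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A,A_1,A_2,\ldots$ be i.i.d.\ random bounded operators on a Schatten class $\Tcal_p$, $1<p<\infty$. We prove that $e^{A_1t/n}\cdots e^{A_nt/n}x$ converges almost surely, locally uniformly in complex $t$, for every $x$ if and only if
$\E\sup_{k\geq1}(\norm{A^kx}/k!)^{1/k}<\infty$ for every $x$. The limit is $e^{t\E A}x$. Nothing is assumed about the distribution of $\norm{A}$. The criterion holds in every separable Banach space of nontrivial type, and it has a counterpart for convergence with all derivatives in real time. In the infinite-dimensional trace class $\Tcal_1$ the condition is necessary but not sufficient. A moment of any fixed order greater than one is sufficient in every separable Banach space.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Compositions of independent random operators describe a quantum system whose generator is redrawn after each short interval of time. For independent identically distributed (i.i.d.) generators $A,A_1,A_2,\ldots$ the role of the sample mean is played by
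\[
W_n(t):=e^{A_1t/n}\cdots e^{A_nt/n},
\]
and the strong law of large numbers (SLLN) says that $W_n(t)$ tends to $e^{t\E A}$ almost surely.

Results of this kind go back to the random Trotter formula of Kurtz \cite{Kurtz}, which concerns quasi-contractive semigroups with possibly unbounded generators. For matrices see \cite{EH}, and for finite-dimensional quantum dynamical semigroups see \cite{GOSS}. Dzhenzher and Sakbaev \cite{DS} considered generalized quantum channels, or pre-channels, that is, bounded operators on a Schatten class $\Tcal_p$. Their main theorem assumes that $1\leq p\leq2$, that $A$ is discrete and that $\norm A$ is bounded. It asserts the convergence of $W_n(t)x$ in the norm of $\Tcal_2$, and convergence in $\Tcal_p$ is stated as a conjecture. They later treated uniformly smooth spaces \cite{DS2,DS3}. Recently Komagorov \cite{Kom} proved the SLLN in operator norm for every Bochner integrable generator on every Banach space, which in particular settles that conjecture.

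These theorems give sufficient conditions, and they rely on bounds for the operator norms of the generators or of the semigroups. For sums no such bound is needed. By the Kolmogorov--Mourier theorem, $\frac1n(A_1+\dots+A_n)x$ converges almost surely exactly when $\E\norm{Ax}<\infty$. It is natural to ask what the corresponding condition is for compositions.

In this paper we answer this question for bounded generators on $\Tcal_p$, $1<p<\infty$, and for locally uniform convergence of the entire functions $W_n(\cdot)x$. The necessary and sufficient condition is that
\begin{equation}\label{eq:rho}
\rho(x):=\sup_{k\geq1}\Bigl(\frac{\norm{A^kx}}{k!}\Bigr)^{1/k}
\end{equation}
is integrable for every $x$. It allows $\norm A$ to have arbitrarily heavy tails, and it may hold when $\sup_n\norm{W_n(t)}=\infty$ almost surely. We also give a criterion for convergence with all derivatives on real segments. Unlike the criterion for sums, the criterion for compositions depends on the geometry of the space. It holds under nontrivial Rademacher type, and it fails in $\Tcal_1$. A slightly higher moment of $\rho(x)$ is sufficient in every space.

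Since the compositions need not be bounded in norm, the usual telescoping and Gr\"onwall arguments are not available. For sufficiency we use Nikishin's factorization argument \cite{Nik,Maurey} to replace the variables $\rho(x)$ by one integrable variable which does not depend on $x$. Then we expand $W_n(t)x$ into ordered $U$-statistics and apply a maximal inequality whose constant decays factorially in the order. For necessity we show that one large factor is unlikely to be cancelled by the others.

The results are stated in \S\ref{s:main}, the main one being Theorem~\ref{t:main}. The lemmas are collected in \S\ref{s:lemmas}. The positive results are proved in \S\ref{s:proof}, and the counterexample in $\Tcal_1$ is constructed in \S\ref{s:counter}.

\section{Background and statements}\label{s:main}

\subsection*{Topology}

Throughout, $X$ is a separable complex Banach space (a real space can be complexified), and $\Lcal(X)$ is the algebra of bounded operators on $X$. The letters $\eps_j$ denote independent uniform signs. The space $X$ has \emph{type} $\theta\in[1,2]$ if there is $\tau>0$ such that
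\[
\E\Bigl\lVert\sum_j\eps_jx_j\Bigr\rVert^\theta\leq\tau\sum_j\norm{x_j}^\theta
\]
for all finite families of vectors. Every space has type $1$, and a type $\theta>1$ is called \emph{nontrivial}. For $1\leq p<\infty$ the Schatten class $\Tcal_p$ over a separable Hilbert space $\Hcal$ has type $\min(p,2)$ \cite{TJ}.

\subsection*{Probability}

Let $(\Omega,\mathcal F,\Pr)$ be any probability space. A \textbf{\emph{random operator}} is a map $A\colon\Omega\to\Lcal(X)$ such that $Ax$ is measurable for every $x$. By separability, $\norm A$ and the map $(\omega,x)\mapsto A(\omega)x$ are measurable. Hence compositions and exponentials of random operators are random operators.

Let $\omega_1,\omega_2,\ldots$ be independent points of $\Omega$ with law $\Pr$. For any object $\xi$ defined on $\Omega$ we write $\xi_i:=\xi(\omega_i)$. In particular, this defines the i.i.d.\ copies $A_i$ of $A$.

We say that $A$ \emph{has a mean} if $\E\norm{Ax}<\infty$ for every $x$. In this case $\E\norm{Ax}\leq C\norm x$ (see Lemma~\ref{l:uniform}), so the Bochner integrals $(\E A)x:=\E(Ax)$ define a bounded operator $\E A$.

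\subsection*{Semigroups}

We say that $A$ satisfies the \textbf{\emph{SLLN on discs}} if it has a mean and, for all $x\in X$ and $T>0$,
\[
\lim_{n\to\infty}\ \sup_{t\in\mathbb C,\ |t|\leq T}\norm{W_n(t)x-e^{t\E A}x}=0\quad\text{a.s.}
\]
This includes uniform convergence on the segments $[0,T]$, as considered in \cite{DS}.

\begin{theorem}[Main result; proved in \S\ref{s:proof}]\label{t:main}
Let $X$ have nontrivial type; for example, let $X=\Tcal_p$ with $1<p<\infty$. For a random operator $A$ on $X$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\E\rho(x)<\infty$ for every $x\in X$, where $\rho$ is given by \eqref{eq:rho}.
\item[(b)] $A$ satisfies the SLLN on discs.
\item[(c)] There is $T>0$ such that, for every $x\in X$, $\ \sup_n\sup_{|t|\leq T}\norm{W_n(t)x}<\infty$ a.s.
\end{enumerate}
\end{theorem}

For real time and $k\geq1$ put
\[
\rho^{(k)}(x):=\inf\Bigl\{r>0:\ \max_{0\leq s\leq1/r}\norm{A^ke^{As}x}\leq r^k\Bigr\}.
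\]

\begin{theorem}[Real time; proved in \S\ref{s:proof}]\label{t:real}
Let $X$ have nontrivial type. For a random operator $A$ on $X$ the following are equivalent.
\begin{enumerate}
\item[(a$'$)] $\E\rho^{(k)}(x)<\infty$ for all $k\geq1$ and $x\in X$.
\item[(b$'$)] $A$ has a mean and, for all $x\in X$ and $T>0$, almost surely $W_n(t)x\to e^{t\E A}x$ uniformly on $[0,T]$ together with every derivative in $t$.
\end{enumerate}
\end{theorem}

If $\sup_{s\geq0}\norm{e^{As}}$ is bounded by a constant, then (a$'$) just says that $\E\norm{A^kx}^{1/k}<\infty$ for all $k$ and $x$. The next two theorems show what remains without type, in particular for $p=1$.

\begin{theorem}[Arbitrary spaces; proved in \S\ref{s:proof}]\label{t:any}
For every $X$ and every random operator $A$ on $X$ we have \textup{(b)}$\Rightarrow$\textup{(c)}$\Rightarrow$\textup{(a)}. Each of the following conditions implies \textup{(b)}.
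\begin{enumerate}
\item[(i)] There is an integrable random variable $\beta\geq1$ such that
$\displaystyle\E\sup_{k\geq1}\frac{\norm{A^kx}}{k!\,\beta^{k-1}}<\infty$ for every $x$.
\item[(ii)] There is $q>1$ such that $\E\rho(x)^q<\infty$ for every $x$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Trace class; proved in \S\ref{s:counter}]\label{t:counter}
Let $\dim\Hcal=\infty$. There are a countably valued random operator $A$ on $\Tcal_1$ satisfying \textup{(a)} and an element $x\in\Tcal_1$ such that, with probability at least $1/2$, we have $\sup_n\norm{W_n(t)x}=\infty$ for all $t\neq0$.
\end{theorem}

If $\E\norm A<\infty$, then (i) holds with $\beta=1+\norm A$. So Theorem~\ref{t:any} contains the theorem and the conjecture of \cite{DS}. It also contains the norm convergence for i.i.d.\ generators in \cite[Corollary~2.3]{Kom}. Indeed, a Bochner integrable $A$ a.s.\ takes values in a separable closed unital algebra $X$; let it act on $X$ by left multiplication and take $x=I$.

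\begin{example}
Let $X=\Tcal_p$, $1\leq p<\infty$, and $\dim\Hcal=\infty$. Fix an orthonormal basis. Let $\pi_k$ be the projection onto its $k$-th vector, and let $x_{kk}$ be the diagonal entries of $x$. Let $c$ be any $\N$-valued random variable and, given $c$, let $\kappa$ be uniform on $\{1,\dots,\lceil c^p\rceil\}$. By H\"older's inequality, $\E c|x_{\kappa\kappa}|\leq\norm x$.

(1) \emph{The norm may have arbitrary tails.} Let $Ax=cx_{\kappa\kappa}\pi_{\kappa+1}$. Then $\norm A=c$ and $A^2=0$, so (i) holds with $\beta=1$, and the SLLN on discs follows. Applying $W_n(t)$ to $\pi_{\kappa_n}$ gives $\norm{W_n(t)}\geq tc_n/n$ for $t>0$. So $\sup_n\norm{W_n(t)}=\infty$ a.s.\ if $\E c=\infty$.

(2) \emph{Having a mean is not enough.} Let $Ax=cx_{\kappa\kappa}\pi_\kappa$ with $\E\sqrt c=\infty$, and let $x=\sum_kk^{-2}\pi_k$. Almost surely $c_n\geq n^2$ infinitely often. For such $n$ and $t>0$ we have $\norm{W_n(t)x}\geq e^{t\sqrt{c_n}}\lceil c_n^p\rceil^{-2}$, which tends to infinity.

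(3) \emph{Convergence on real segments alone does not imply \textup{(a)}.} Let $Ax=\pm\mathrm i\,4^kx_{kk}\pi_k$ with probability $2^{-k-1}$ for each sign and each $k\geq1$. By the scalar SLLN and dominated convergence, a.s.\ $W_n(t)x\to x$ uniformly on real segments. But $A$ has no mean.
\end{example}

We leave the following open.

\begin{problem}
Find a necessary and sufficient condition for the SLLN on discs in $\Tcal_1$.
\end{problem}

\section{Auxiliary lemmas}\label{s:lemmas}

A \emph{scale} is a family $(Q_r)_{r>0}$ of random continuous seminorms on $X$ such that $rQ_r(x)$ is non-increasing in $r$. Its \emph{gauge} is $\varrho(x):=\inf\{r>0:Q_r(x)\leq1\}$. Thus $\rho$ and $\rho^{(k)}$ are the gauges of the scales
\begin{equation}\label{eq:scales}
\sup_{k\geq1}\frac{\norm{A^kx}}{k!\,r^k}
\qquad\text{and}\qquad
r^{-k}\max_{0\leq s\leq1/r}\norm{A^ke^{As}x}.
\end{equation}
Any random continuous seminorm $Q$ is the gauge of the scale $Q/r$.

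\begin{lemma}[Uniform bound]\label{l:uniform}
Every gauge $\varrho$ is subadditive. If $q\geq1$ and $\E\varrho(x)^q<\infty$ for all $x$, then $\sup_{\norm x\leq1}\E\varrho(x)^q<\infty$.
\end{lemma}
\begin{proof}
Subadditivity follows from $(r+s)Q_{r+s}(x+y)\leq rQ_r(x)+sQ_s(y)$. We have $\varrho(x)>r$ exactly when $Q_s(x)>1$ for some rational $s>r$. So $\varrho$ is measurable in $\omega$ and lower semicontinuous in $x$. The function $x\mapsto(\E\varrho(x)^q)^{1/q}$ is therefore finite, subadditive and, by Fatou's lemma, lower semicontinuous. By Baire's theorem it is bounded on some ball. By subadditivity it is bounded on the unit ball.
\end{proof}

For any seminorm $Q$, any finite family $(x_j)$ and any index $l$ we have
\begin{equation}\label{eq:sign}
\Pr\Bigl\{Q\Bigl(\sum_j\eps_jx_j\Bigr)\geq Q(x_l)\Bigr\}\geq\frac12,
\end{equation}
because flipping $\eps_l$ changes the sum by $\pm2x_l$. The next lemma is a quantitative form of Nikishin's theorem, and its proof is the classical exhaustion argument \cite{Nik,Maurey}.

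\begin{lemma}[Exceptional set]\label{l:nik}
Let $X$ have type $\theta\geq1$ with constant $\tau$. Let $Q$ be a seminorm on $X$ depending measurably on a point of a measure space $(\Xi,\nu)$. Suppose that $M>0$ and $\nu\{Q(x)>1\}\leq M$ whenever $\norm x\leq1$. Then there is a set $Z\subset\Xi$ such that $\nu(Z)\leq4M$ and
\[
\nu\bigl(\{Q(x)>\lambda\}\setminus Z\bigr)\leq20\tau M\lambda^{-\theta}
\qquad\text{for all }\norm x\leq1,\ \lambda\geq1.
\]
\end{lemma}
\begin{proof}
Call a measurable set $D$ \emph{bad} if there is $x$ with $\norm x\leq1$ such that $Q(x)>1$ on $D$ and $\nu(D)>20\tau M\norm x^\theta$. For a bad set, $0<\nu(D)\leq M$.

We claim that any disjoint family of bad sets has total measure at most $4M$. Otherwise some finite subfamily $(D_j)$ has total measure $m\in(4M,5M]$. Let $x_j$ be the corresponding vectors, and put $y=\sum_j\eps_jx_j$. Then $\E\norm y^\theta\leq1/4$, so $\Pr\{\norm y>1\}\leq1/4$. By \eqref{eq:sign}, at each point of $\bigcup_jD_j$ we have $\Pr\{\norm y\leq1,\ Q(y)>1\}\geq1/4$. Integration against $\nu$ gives $m/4\leq M$, a contradiction.

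So a maximal disjoint family of bad sets is countable, and its union $Z$ has measure at most $4M$. By maximality the set $\{Q(x/\lambda)>1\}\setminus Z$ is not bad, which is the required estimate.
\end{proof}

\begin{lemma}[Factorization]\label{l:factor}
Let $X$ have nontrivial type. Let $(Q_r)$ be a scale whose gauge satisfies $\E\varrho(x)<\infty$ for all $x$. Then there are an integrable random variable $\beta\geq1$ and a constant $C$ such that $\E\beta Q_\beta(x)\leq C\norm x$ for all $x$.
\end{lemma}
\begin{proof}
Equip $\Xi=\Omega\times\N$ with the product $\nu$ of $\Pr$ and the counting measure, and take the seminorm $Q_n$ at the point $(\omega,n)$. At most $\varrho(x)$ integers $n\geq1$ satisfy $Q_n(x)>1$. So by Lemma~\ref{l:uniform} (Uniform bound) we may apply Lemma~\ref{l:nik} (Exceptional set) with some $M$ and $\theta>1$. Put
\[
\beta(\omega):=1+2\,\#\{n:(\omega,n)\in Z\}.
\]
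Then $\E\beta\leq1+8M$. If $Q_\beta(x)>\lambda$, then $Q_n(x)>\lambda$ for all $n\leq\beta$, and at least $\beta/2$ of these $n$ satisfy $(\omega,n)\notin Z$. Hence
\[
\E\beta\,\mathbf 1\{Q_\beta(x)>\lambda\}\leq40\tau M\lambda^{-\theta}\qquad(\norm x\leq1,\ \lambda\geq1).
\]
Integration in $\lambda$ gives $\E\beta Q_\beta(x)\leq\E\beta+40\tau M/(\theta-1)$ for $\norm x\leq1$.
\end{proof}

For a Bochner integrable function $g$ on $\Omega^m$, $m\geq1$, put
\[
U_n(g):=\sum_{1\leq i_1<\dots<i_m\leq n}g(\omega_{i_1},\dots,\omega_{i_m}).
\]
The strong law for these sums is known, and so is the device of symmetrizing them by uniform labels; see \cite{Janson}. What we need in addition is the factor $1/m!$ in the maximal inequality.

\begin{lemma}[Ordered sums]\label{l:ustat}
For every $\lambda>0$
\begin{equation}\label{eq:max}
\Pr\Bigl\{\sup_nn^{-m}\norm{U_n(g)}>\frac{4^m\lambda}{m!}\Bigr\}\leq\frac{2\E\norm g}{\lambda}.
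\end{equation}
Moreover, $n^{-m}U_n(g)\to\E g/m!$ a.s.
\end{lemma}
\begin{proof}
For \eqref{eq:max} we may assume that $g$ is real and non-negative and that $\gamma:=\E g/\lambda\leq1/2$. Let $u_1,u_2,\ldots$ be i.i.d.\ uniform on $[0,1]$ and independent of $(\omega_i)$. For a finite set $J\subset\N$ let $\widetilde U(J)$ be the sum of $g(\omega_{i_1},\dots,\omega_{i_m})$ over all $i_1,\dots,i_m\in J$ with $u_{i_1}<\dots<u_{i_m}$. Conditioning on $(u_i)$ shows that $\widetilde U(J)$ has the law of $U_{|J|}(g)$.

The variables $\binom nm^{-1}\widetilde U(\{1,\dots,n\})$, $n\geq m$, are $U$-statistics of the pairs $(\omega_i,u_i)$ with a symmetric integrable kernel. So they form a reverse martingale \cite[\S5.1.5]{Serfling}, whose mean is $\E g$. By Doob's inequality, with probability at least $1-\gamma$ we have $\widetilde U(\{1,\dots,n\})\leq\lambda n^m/m!$ for all $n$.

The variables $\widetilde U(\{2^j+1,\dots,2^{j+1}\})$, $j\geq0$, are independent, and the $j$-th one is at most $\widetilde U(\{1,\dots,2^{j+1}\})$. Hence the numbers
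\[
p_j:=\Pr\{U_{2^j}(g)>\lambda2^{(j+1)m}/m!\}
\]
satisfy $\prod_j(1-p_j)\geq1-\gamma$. It follows that $\sum_jp_j\leq-\log(1-\gamma)\leq2\gamma$. Suppose that none of the events defining $p_j$ occurs. Given $n$, choose $j$ with $n\leq2^j<2n$. Then $U_n(g)\leq U_{2^j}(g)\leq\lambda(4n)^m/m!$. This proves \eqref{eq:max}.

By \eqref{eq:max}, the kernels for which the convergence holds form a closed subspace of $L^1$. So it suffices to consider $g=g'\otimes\xi$, where $g'$ is a tensor product of $m-1$ indicators and $\xi$ is an indicator. The case $m=1$ is Kolmogorov's SLLN. For $m>1$ we have $U_n(g)=\sum_{i\leq n}U_{i-1}(g')\xi_i$, and $i^{1-m}U_{i-1}(g')\to\E g'/(m-1)!$ by induction. It remains to note that $n^{-m}\sum_{i\leq n}i^{m-1}\xi_i\to\E\xi/m$ a.s., by Kolmogorov's SLLN and summation by parts.
\end{proof}

\begin{lemma}[Domination]\label{l:dom}
Let $(S,\sigma)$ be a finite measure space. Let $B(s)$, $s\in S$, be random operators such that $B(s)v$ is jointly measurable and, for some $C>0$,
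\begin{equation}\label{eq:B}
\E\int_S\norm{B(s)v}\,\sigma(ds)\leq C\norm v\qquad(v\in X).
\end{equation}
Fix $x$ and put $g_m:=\int_{S^m}\norm{B_1(s_1)\cdots B_m(s_m)x}\,d\sigma^m$. Then almost surely there is $\Lambda<\infty$ such that
\[
n^{-m}U_n(g_m)\leq\Lambda\frac{(8C)^m}{m!}\qquad\text{for all }m,n\geq1.
\]
\end{lemma}
\begin{proof}
Integrating over $(\omega_1,s_1)$, then over $(\omega_2,s_2)$, and so on, we get $\E g_m\leq C^m\norm x$. For a constant $\Lambda$ apply \eqref{eq:max} with $\lambda=\Lambda(2C)^m$ and sum over $m$. The estimate fails with probability at most $2\norm x/\Lambda$. Now let $\Lambda\to\infty$.
\end{proof}

\begin{lemma}[Euler products]\label{l:euler}
Let $A$ have a mean, and put $\Pi_n(t):=(I+tA_1/n)\cdots(I+tA_n/n)$. Then for every $x$, almost surely $\Pi_n(t)x\to e^{t\E A}x$ uniformly on every disc.
\end{lemma}
\begin{proof}
We have $\Pi_n(t)x=x+\sum_{m\geq1}t^mn^{-m}U_n(f_m)$, where $f_m=A_1\cdots A_mx$. By Fubini's theorem $f_m$ is integrable and $\E f_m=(\E A)^mx$. By Lemma~\ref{l:ustat} (Ordered sums) the $m$-th coefficient tends to $(\E A)^mx/m!$. By Lemma~\ref{l:dom} (Domination) for a one-point space $S$ and $B=A$, its norm is at most $\Lambda(8C)^m/m!$ for all $n$. The claim follows by dominated convergence.
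\end{proof}

In the next two lemmas $\Delta$ is either the segment $[0,1]$ or the closed unit disc, and $T>0$.

\begin{lemma}[Comparison]\label{l:comp}
Let $B$ be as in Lemma~\ref{l:dom}, and let $S$ contain a point $1$ with $\sigma\{1\}=1$ and $B(1)=A$. Suppose that almost surely, for all large $n$,
\begin{equation}\label{eq:rep}
e^{A_it/n}=I+\frac1n\int_S\psi_{n,i}(t,s)B_i(s)\,\sigma(ds)\qquad(i\leq n,\ t\in T\Delta),
\end{equation}
where the integrals converge absolutely in norm and the random scalars $\psi_{n,i}$ satisfy
\[
\psi_{n,i}(t,1)=t,\qquad\delta_n:=\sup\{|\psi_{n,i}(t,s)|:i\leq n,\ t\in T\Delta,\ s\neq1\}\to0.
\]
Then for every $x$, almost surely $W_n(t)x\to e^{t\E A}x$ uniformly on $T\Delta$.
\end{lemma}
\begin{proof}
By \eqref{eq:B}, $A$ has a mean. Multiplying out \eqref{eq:rep}, we obtain
\begin{equation}\label{eq:expand}
W_n(t)x=x+\sum_{m=1}^n\frac1{n^m}\sum_{i_1<\dots<i_m\leq n}\int_{S^m}\prod_{l=1}^m\psi_{n,i_l}(t,s_l)\;B_{i_1}(s_1)\cdots B_{i_m}(s_m)x\,d\sigma^m.
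\end{equation}
The term $x$ and the points $(1,\dots,1)$ together contribute $\Pi_n(t)x$. At every other point the product of scalars has modulus at most $\delta_nT^{m-1}$, as soon as $\delta_n\leq T$. By Lemma~\ref{l:dom} (Domination),
\[
\sup_{t\in T\Delta}\norm{W_n(t)x-\Pi_n(t)x}\leq\delta_nT^{-1}\Lambda e^{8CT}\to0.
\]
It remains to apply Lemma~\ref{l:euler} (Euler products).
\end{proof}

\begin{lemma}[One factor]\label{l:one}
Let $k\geq1$. Suppose that for every $x$
\[
H(x):=\sup_n\max_{0\leq j\leq k}\max_{t\in T\Delta}\norm{W_n^{(j)}(t)x}<\infty\quad\text{a.s.}
\]
Then the gauge $\varrho$ of the scale $Q_r(x)=r^{-k}\max_{s\in\Delta/r}\norm{A^ke^{As}x}$ satisfies $\E\varrho(x)<\infty$ for all $x$.
\end{lemma}
\begin{proof}
We begin with the usual argument for Banach's principle. The seminorm $H$ is lower semicontinuous. By Fatou's lemma the sets $\{v:\Pr\{H(v)>N\}\leq1/(4k+4)\}$, $N\in\N$, are closed, and they cover $X$. By Baire's theorem one of them contains a ball, with centre $v_0$ say. Since $H(v)\leq H(v_0+v)+H(v_0)$, there is $\lambda>0$ such that
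\[
\Pr\{H(v)>\lambda\norm v\}\leq\frac1{2k+2}\qquad(v\in X).
\]
Put $V_n(h):=W_n(nh)=e^{A_1h}\cdots e^{A_nh}$, and let $n\geq2$. For any $k+1$ fixed vectors $v$, with probability at least $1/2$ they all satisfy
\begin{equation}\label{eq:good}
\norm{V_{n-1}^{(j)}(h)v}\leq\lambda n^j\norm v\qquad(0\leq j\leq k,\ h\in T\Delta/n).
\end{equation}
This event depends only on $\omega_1,\dots,\omega_{n-1}$. Integrating \eqref{eq:good} with $j=1$ also gives $\norm{V_{n-1}(h)v-v}\leq\lambda n|h|\norm v$.

Fix $x$ and $0<c\leq\min(1,T)$ with $2^k\lambda c\leq1/2$. Put $y(h):=e^{A_nh}x$ and
\[
Y_n:=\max_{0\leq l\leq k}\ \max_{h\in c\Delta/n}(c/n)^l\norm{y^{(l)}(h)}.
\]
Fix $\omega_n,\omega_{n+1},\ldots$, and choose $l$ and $h$ at which the maximum is attained. Since $V_n(h)x=V_{n-1}(h)y(h)$, the Leibniz rule gives
\[
V_n^{(l)}(h)x-y^{(l)}(h)=(V_{n-1}(h)-I)y^{(l)}(h)+\sum_{j=1}^l\binom ljV_{n-1}^{(j)}(h)y^{(l-j)}(h).
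\]
Suppose that \eqref{eq:good} holds for the vectors $y(h),\dots,y^{(k)}(h)$. Then the right-hand side, multiplied by $(c/n)^l$, has norm at most $2^l\lambda cY_n\leq Y_n/2$. So $Y_n/2\leq(c/n)^l\norm{V_n^{(l)}(h)x}\leq H(x)$. We have shown that
\begin{equation}\label{eq:cond}
\Pr\{H(x)\geq Y_n/2\mid\omega_n,\omega_{n+1},\ldots\}\geq1/2.
\end{equation}

Choose $M\in\N$ with $\Pr\{H(x)>M\}\leq1/4$. The event $F_n:=\{Y_n>2M\}$ depends only on $\omega_n$. Split $F_2\cup\dots\cup F_N$ according to the \emph{last} $n\leq N$ for which $F_n$ occurs. The $n$-th piece depends only on $\omega_n,\dots,\omega_N$, so \eqref{eq:cond} gives
\[
\tfrac12\Pr(F_2\cup\dots\cup F_N)\leq\Pr\{H(x)>M\}\leq\tfrac14.
\]
As the events $F_n$ are independent, the second Borel--Cantelli lemma yields $\sum_n\Pr(F_n)<\infty$. Finally,
\[
\Pr\{\varrho(x/(2M))>n/c\}\leq\Pr\{Q_{n/c}(x)>2M\}\leq\Pr(F_n).
\]
So $\varrho(x/(2M))$ is integrable, and by subadditivity so is $\varrho(x)$.
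\end{proof}

\section{Proofs of Theorems~\ref{t:main}, \ref{t:real} and~\ref{t:any}}\label{s:proof}

We use the standard fact that $n^{-1}\max_{i\leq n}\beta_i\to0$ a.s.\ for an integrable $\beta\geq0$.

\begin{proof}[Proof of Theorem~\ref{t:any}]
The implication (b)$\Rightarrow$(c) is clear.

\smallskip
(c)$\Rightarrow$(a). By Cauchy's estimate, Lemma~\ref{l:one} (One factor) applies with $k=1$ on the disc of radius $T/2$. Hence
\[
\varrho(x)=\inf\Bigl\{r>0:\max_{|s|\leq1/r}\norm{Ae^{As}x}\leq r\Bigr\}
\]
is integrable. For every $r$ in this set, Cauchy's estimates for the function $s\mapsto Ae^{As}x$ give $\norm{A^kx}/(k-1)!\leq r^k$ for all $k\geq1$. So $\rho(x)\leq\varrho(x)$.

\smallskip
(i)$\Rightarrow$(b). Take $S=\N$ and
\[
\sigma\{k\}=2^{1-k},\qquad B(k)=\frac{A^k}{k!\,\beta^{k-1}},\qquad\psi_{n,i}(t,k)=t\Bigl(\frac{2\beta_it}{n}\Bigr)^{k-1}.
\]
Then \eqref{eq:B} follows from (i) and Lemma~\ref{l:uniform} (Uniform bound), and \eqref{eq:rep} is the exponential series. On the disc of radius $T$ we have $\delta_n\leq2T^2n^{-1}\max_{i\leq n}\beta_i$ for large $n$. So Lemma~\ref{l:comp} (Comparison) gives (b).

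\smallskip
(ii)$\Rightarrow$(b). We may assume that $q<2$. Fix $a$ with $\max(q/2,\,2-q)<a<1$, and fix $x$ and $T$. Let $N$ be a power of two, and put $r:=2T/N$. The constants below, including those implied by $\lesssim$, do not depend on $N$. By Lemma~\ref{l:uniform} (Uniform bound), $\E\rho(v)^q\leq C$ and $\E\norm{Av}\leq C$ for $\norm v\leq1$.

We first estimate the terms of order at least two in one exponential. Consider the random seminorm
\[
Q(v):=\sup_{k\geq2}\,(2r)^k\norm{A^kv}/k!.
\]
If $0<\lambda\leq1$ and $Q(v)>\lambda$, then $2r\rho(v)>\lambda^{1/2}$. So $\Pr\{Q(v)>\lambda\}\lesssim N^{-q}\lambda^{-q/2}$ for $\lambda\leq1$ and $\norm v\leq1$. Lemma~\ref{l:nik} (Exceptional set) with $\theta=1$ gives $Z_N\subset\Omega$ such that $\Pr(Z_N)\lesssim N^{-q}$ and $\Pr(\{Q(v)>\lambda\}\setminus Z_N)\lesssim N^{-q}\lambda^{-1}$ for $\lambda\geq1$. Since $q/2<a<1$, integration of the two tail bounds yields
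\begin{equation}\label{eq:Qa}
\E Q(v)^a\mathbf 1_{\Omega\setminus Z_N}\lesssim N^{-q}\qquad(\norm v\leq1).
\end{equation}

For a random entire operator function $F(h)=\sum_kh^kF_k$ put
\[
[F]:=\sup_{\norm v\leq1}\E\sum_{k\geq0}\bigl(r^k\norm{F_kv}\bigr)^a.
\]
Since $a<1$, this quantity is subadditive, and $\E\sup_{|h|\leq r}\norm{F(h)x}^a\leq[F]\norm x^a$. By Fubini's theorem, $[FG]\leq[F][G]$ for independent $F$ and $G$.

Put $R_i(h):=(e^{A_ih}-I-hA_i)\mathbf 1\{\omega_i\notin Z_N\}$. Let $F$ be any product, possibly empty, of at most $N$ factors $I+hA_i$ with distinct indices. Then $r^k\E\norm{F_kv}\leq\binom Nk(Cr)^k\leq(2CT)^k/k!$ for $\norm v\leq1$. By Jensen's inequality and \eqref{eq:Qa} there is $C_1$ such that
\[
[F]\leq C_1,\qquad[hA_i]\leq C_1N^{-a},\qquad[R_i]\leq C_1N^{-q}.
\]
For $0\leq n\leq N$ put
\[
G_n(h):=\prod_{i=1}^n\bigl(I+hA_i+R_i(h)\bigr),\qquad D_n(h):=G_n(h)-\prod_{i=1}^n(I+hA_i),
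\]
with indices increasing from left to right. Expanding according to the positions of the factors $R_i$, we get
\[
[D_n]\leq\sum_{l\geq1}\binom Nl C_1^{l+1}(C_1N^{-q})^l\lesssim N^{1-q},\qquad[G_n]\lesssim1.
\]
Since $D_0=0$ and $D_n-D_{n-1}=D_{n-1}hA_n+G_{n-1}R_n$, it follows that
\[
\E\max_{n\leq N}\sup_{|h|\leq r}\norm{D_n(h)x}^a\leq\norm x^a\sum_{n=1}^N[D_n-D_{n-1}]\lesssim N^{2-q-a}+N^{1-q}.
\]
Also $\Pr\{\omega_i\in Z_N\text{ for some }i\leq N\}\lesssim N^{1-q}$. Both bounds are summable over the powers of two. So almost surely the maximum above tends to zero, and $D_n(t/n)=W_n(t)-\Pi_n(t)$ for all large $N$ and all $n\leq N$. For $N/2<n\leq N$ and $|t|\leq T$ we have $|t/n|\leq r$. Hence $\sup_{|t|\leq T}\norm{W_n(t)x-\Pi_n(t)x}\to0$ a.s., and Lemma~\ref{l:euler} (Euler products) gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Theorem~\ref{t:any} it suffices to show that (a) implies (i). This is Lemma~\ref{l:factor} (Factorization) for the first scale in \eqref{eq:scales}.
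\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:real}]
The implication (b$'$)$\Rightarrow$(a$'$) is Lemma~\ref{l:one} (One factor) with $\Delta=[0,1]$.

Assume (a$'$), and fix $x$, $T$ and an integer $d\geq2$. The maximum over $1\leq k\leq d+1$ of the second scales in \eqref{eq:scales} is a scale with gauge $\max_{k\leq d+1}\rho^{(k)}$. Let $\beta$ be given for it by Lemma~\ref{l:factor} (Factorization). Let $S=\{1,\dots,d\}\cup[0,1)$, with the counting measure on the first part and the Lebesgue measure on the second. With $\eta=\beta_i/n$, put
\begin{align*}
B(k)&=\beta^{1-k}A^k,&\psi_{n,i}(t,k)&=\eta^{k-1}t^k/k!&&(k=1,\dots,d),\\
B(s)&=\beta^{-d}A^{d+1}e^{As/\beta},&\psi_{n,i}(t,s)&=\eta^{-1}(\eta t-s)_+^d/d!&&(0\leq s<1).
\end{align*}
Then \eqref{eq:B} holds by the choice of $\beta$. Almost surely $\eta\to0$ uniformly in $i\leq n$. When $\eta T\leq1$, equality \eqref{eq:rep} on $[0,T]$ is Taylor's formula with integral remainder. Since $d\geq2$, we have $\delta_n\to0$. By Lemma~\ref{l:comp} (Comparison), $f_n(t):=W_n(t)x-e^{t\E A}x$ tends to zero uniformly on $[0,T]$ a.s.

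For $\eta\leq1$ and $t\in[0,T]$, the functions $\psi_{n,i}$ and their $t$-derivatives of order less than $d$ are continuous in $t$ and bounded by $M:=(1+T)^d$. So for $1\leq j<d$ the $j$-th derivative of a product of $m$ of them is bounded by $m^jM^m$. Differentiating \eqref{eq:expand} and using Lemma~\ref{l:dom} (Domination), we get for all large $n$
\[
\max_{0\leq t\leq T}\norm{W_n^{(j)}(t)x}\leq\Lambda\sum_{m\geq1}\frac{m^j(8CM)^m}{m!}<\infty.
\]
As $d$ is arbitrary, almost surely $\sup_n\norm{f_n^{(j)}}_\infty<\infty$ for every $j$, where $\norm{\cdot}_\infty$ is the uniform norm on $[0,T]$. By Taylor's formula, $\norm{f'}_\infty\leq2u^{-1}\norm f_\infty+u\norm{f''}_\infty$ for $0<u\leq T/2$. Induction on $j$ now gives $\norm{f_n^{(j)}}_\infty\to0$ for all $j$.
\end{proof}

\section{Proof of Theorem~\ref{t:counter}}\label{s:counter}

The diagonal operators form an isometric copy of $\ell_1$ in $\Tcal_1$, and the projection $\pi$ onto the diagonal is a contraction. For $A\in\Lcal(\ell_1)$ we have $(A\pi)^k=A^k\pi$ for $k\geq1$. So it suffices to construct the example in $\ell_1$. The divergence will come from the terms $A_i^2A_{i'}x$, $i<i'$, which involve two different factors.

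\subsection*{Construction}

Split $\N$ into consecutive blocks $J_1,J_2,\ldots$ of lengths $L_b:=16^b$. Put $n_1:=4$ and, for $j\in J_b$,
\[
n_{j+1}:=L_b^4n_j,\qquad q_j:=2^{b+1}/n_j,\qquad K_j:=2^bn_j^3.
\]
Since $n_j\geq4^j$ and $j\geq b$, we have $q_j\leq1$. Choose disjoint finite sets $\Gamma_b$ with $q_j|\Gamma_b|\geq8$ for all $j\in J_b$, and let $\Gamma$ be their union. We work in $\ell_1$ over the disjoint union
\[
\{\tin\}\sqcup\Gamma\sqcup\N\sqcup\{\tout\},
\]
with unit vectors $\ee_\iota$ and coordinates $x_\iota$. The operator $A$ is chosen as follows.
\begin{itemize}
\item \emph{First kind.} For each $b\geq1$, with probability $2^{-b-1}$ put $Ax=x_{\tin}\ee_\gamma$, where $\gamma$ is uniform on $\Gamma_b$.
\item \emph{Second kind, level $j$.} For each $b\geq1$ and $j\in J_b$, with probability $1/(L_bn_j)$ put
\[
Ax=\varphi(x)\ee_z+K_jx_z\ee_{\tout},\qquad\varphi(x):=\sum_{\gamma\in G}\eps_\gamma x_\gamma.
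\]
Here $z$ is uniform on $\{1,\dots,K_j\}$, and the set $G\subset\Gamma_b$ contains each point independently with probability $q_j$. The index $z$, the set $G$ and the signs are independent.
\item With the remaining probability put $A=0$.
\end{itemize}
The first kind has total probability $1/2$ and the second less than $1/2$. So $A$ is well defined, and it takes countably many values.

\subsection*{The moment condition}

Averaging over $z$ gives $\E\norm{Ax}\leq2\norm x$. We have $A^2=0$ for the first kind, $A^2x=K_j\varphi(x)\ee_{\tout}$ for the second, and always $A^3=0$. So (a) will follow once we show that $\E\norm{A^2x}^{1/2}<\infty$ for $\norm x\leq1$.

For $j\in J_b$ let $\mu_j$ be the conditional expectation of $|\varphi(x)/q_j|^{1/2}$ at level $j$. Put $\eta:=L_b^{-2}$, and split the sum $\varphi(x)/q_j$ into three parts according to the size of $|x_\gamma|$, $\gamma\in\Gamma_b$.
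\begin{itemize}
\item The part with $|x_\gamma|\leq\eta q_j$ has second moment $\sum|x_\gamma|^2/q_j\leq\eta$.
\item The part with $|x_\gamma|>q_j/\eta$ has absolute moment of order $1/2$ at most $\sum(q_j|x_\gamma|)^{1/2}\leq\eta^{1/2}$.
\item The part with $\eta q_j<|x_\gamma|\leq q_j/\eta$ has first absolute moment at most $m_j$, the sum of these $|x_\gamma|$.
\end{itemize}
Hence $\mu_j\leq2L_b^{-1/2}+m_j^{1/2}$. Within a block $q_{j+1}=\eta^2q_j$, so the intervals $(\eta q_j,q_j/\eta]$ are disjoint and $\sum_{j\in J_b}m_j\leq1$. By the Cauchy--Schwarz inequality, $\sum_{j\in J_b}\mu_j\leq3L_b^{1/2}=3\cdot4^b$. Therefore
\[
\E\norm{A^2x}^{1/2}=\sum_b\sum_{j\in J_b}\frac{(K_jq_j)^{1/2}}{L_bn_j}\,\mu_j
=\sum_b\frac{\sqrt2\cdot2^b}{16^b}\sum_{j\in J_b}\mu_j\leq3\sqrt2\sum_b2^{-b}<\infty.
\]

\subsection*{Divergence}

For $j\in J_b$ let $F_j$ be the event that there are $i\in(n_j,2n_j]$ and $i'\in(2n_j,3n_j]$ such that $A_i$ has level $j$, $A_{i'}$ is of the first kind, and $\gamma_{i'}\in G_i$. These events are independent, and they do not involve the signs.

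An index $i\in(n_j,2n_j]$ of level $j$ exists with probability at least $1-e^{-1/L_b}\geq1/(2L_b)$. For the first such $i$, Chebyshev's inequality shows that $|G_i|\geq q_j|\Gamma_b|/2$ with probability at least $1/2$. Given this, each $i'$ is suitable with probability at least $2^{-b-1}q_j/2=1/(2n_j)$. So some $i'$ is suitable with probability at least $1-e^{-1/2}>1/3$. Thus $\Pr(F_j)\geq1/(12L_b)$ and $\sum_j\Pr(F_j)=\infty$. Almost surely infinitely many $F_j$ occur.

Every value of $A$ moves coordinates one step along the chain $\tin\to\Gamma\to\N\to\tout$, and satisfies $A\ee_{\tout}=0$ and $A^2\ee_{\tin}=0$. So the $\tout$-component of $W_n(t)\ee_{\tin}$ equals
\[
\frac{t^3}{n^3}\Bigl(\frac12\sum_{i<i'\leq n}A_i^2A_{i'}+\sum_{l<i<i'\leq n}A_lA_iA_{i'}\Bigr)\ee_{\tin}.
\]
The vector $A_iA_{i'}\ee_{\tin}$ equals $\eps_{i,\gamma}\ee_{z_i}$ if $A_{i'}$ is of the first kind, $A_i$ is of the second kind and $\gamma=\gamma_{i'}\in G_i$. Otherwise it is zero. Each value of $A$ maps $\ee_z$ to a non-negative multiple of $\ee_{\tout}$ which does not depend on the signs. Hence the $\tout$-coordinate has the form $(t/n)^3\sum_{i,\gamma}c_{i,\gamma}\eps_{i,\gamma}$, where each $c_{i,\gamma}$ is a sum of non-negative terms not depending on the signs. If $F_j$ occurs and $n=3n_j$, then some $c_{i,\gamma}$ is at least $K_j/2$.

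Condition on everything except the signs. By \eqref{eq:sign}, for each $j\in J_b$ such that $F_j$ occurs, with conditional probability at least $1/2$ we have
\[
\norm{W_{3n_j}(t)\ee_{\tin}}\geq\frac{|t|^3K_j}{2(3n_j)^3}=\frac{2^b|t|^3}{54}\qquad\text{for all }t.
\]
By the reverse Fatou lemma, with probability at least $1/2$ this happens for infinitely many $j$. Since $b\to\infty$ as $j\to\infty$, the theorem follows with $x=\ee_{\tin}$.\qed

\end{document}
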